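# A Short Proof of the Corrected Rate for Runge-Kutta Optimizers

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Singhal's *Runge Kutta Optimizers* asserts that Ralston's method minimizes a smooth, strongly convex function of condition number $\kappa$ at the rate $\exp(-4k/(\kappa+1))$. We show that this is false for every $\kappa$, and that no constant step size or larger prefactor repairs it. For the same method, step size and function class, we give a short proof of the rate $\exp(-4(k-1)/(\kappa+3))$. The proof uses one identity for squared norms, and it gives the exact worst case whenever $\kappa\ge 3+2\sqrt2$. We also correct the other three theorems of that paper.

## 1 Introduction

A numerical integrator for the gradient flow $\dot x=-\nabla f(x)$ can be used to minimize $f$. Euler's method gives gradient descent, and Scieur et al. [2] interpret accelerated methods as multi-step integrators. Singhal [1] considers the two-stage methods of Ralston and Heun. The main claim, [1, Theorem 1], concerns a $\beta$-smooth, $\alpha$-strongly convex function $f$. It says that Ralston's method with step size $\eta=2/(\alpha+\beta)$ satisfies

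$$f(x_k)-f(x^*)\le\frac\beta2\exp\Big(-\frac{4k}{\kappa+1}\Big)\|x_1-x^*\|^2,\qquad \kappa=\frac\beta\alpha. \tag{1}$$

**Inequality (1) is false, so it cannot be proved as stated.** Section 3 gives counterexamples. Theorem 1 keeps all the hypotheses and proves (1) with $k-1$ in place of $k$ and $\kappa+3$ in place of $\kappa+1$. It also gives a finer bound, which is attained for every $\kappa\ge3+2\sqrt2\approx5.83$. Our Theorems 1–4 replace the theorems with the same numbers in [1], and use none of that paper's results.

The closest earlier analysis is that of Sanz-Serna and Zygalakis [3], who adapt a contractivity criterion of Dahlquist and Jeltsch to convex gradient systems. For Ralston's coefficients, the matrix condition of [3, Theorem 2.1] reduces to $\eta\beta\le\sqrt{21}-3\approx1.58$. It therefore does not cover the present step size for large $\kappa$, and it does not state a rate. Higueras [4] studies the related question of monotonicity in inner product norms. Zhang et al. [5] and Eftekhari et al. [6] obtain accelerated Runge-Kutta optimizers, using a second-order equation and Chebyshev schemes respectively. We know of no earlier proof of the Ralston bound given here.

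We write the scheme in terms of Euler steps, an idea due to Shu and Osher [7]. This settles Heun's method at once. For Ralston's method a negative coefficient appears, and we handle it by comparing the two stages with each other as well as with the minimizer. Such pairwise comparisons are standard in performance estimation [8] and also occur in [3, Section 3]. Here they reduce the proof to the single line (7).

## 2 Gradient Flow

A differentiable function $f:\mathbb R^n\to\mathbb R$ is *$\beta$-smooth* if $\nabla f$ is $\beta$-Lipschitz. It is *$\alpha$-strongly convex* if $f-\frac\alpha2\|\cdot\|^2$ is convex. Throughout, $0<\alpha\le\beta$, the point $x^*$ minimizes $f$, and

$$T(x)=x-\eta\nabla f(x),\qquad \rho=\frac{\kappa-1}{\kappa+1}.$$

Thus $T$ is one Euler step for the gradient flow, and $T(x^*)=x^*$. We need two textbook facts (see [9, Section 2.1]), whose proofs we include.

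**Proposition 1.** *If $f$ is $\beta$-smooth, then*

$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac\beta2\|y-x\|^2 .$$

*In particular, $f(y)-f(x^*)\le\frac\beta2\|y-x^*\|^2$.*

*Proof.* Integrate $\langle\nabla f(x+t(y-x))-\nabla f(x),y-x\rangle\le\beta t\|y-x\|^2$ over $t\in[0,1]$. □

**Proposition 2.** *If $f$ is $\beta$-smooth and $\alpha$-strongly convex and $\eta=2/(\alpha+\beta)$, then $T$ is $\rho$-Lipschitz.*

*Proof.* If $f$ is $C^2$, the Jacobian $I-\eta\nabla^2f$ is symmetric with spectrum in $[1-\eta\beta,1-\eta\alpha]=[-\rho,\rho]$. In general, convolve $f$ with a smooth, compactly supported probability density. This preserves both hypotheses, and the gradients converge pointwise to $\nabla f$ as the support shrinks to the origin. □

## 3 Integration Schemes

Both methods belong to the family

$$y_k=x_k-a\eta\nabla f(x_k),\qquad x_{k+1}=x_k-\eta\big((1-b)\nabla f(x_k)+b\nabla f(y_k)\big),\qquad ab=\tfrac12 . \tag{2}$$

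Ralston's method has $(a,b)=(\frac23,\frac34)$, and Heun's has $(a,b)=(1,\frac12)$. The displayed definitions in [1] are not all consistent with one another. These are the standard coefficients, and the ones used in its proofs.

### Quadratic

For $\lambda\in[\alpha,\beta]$, the function $f(x)=\frac\lambda2x^2$ on $\mathbb R$ is $\beta$-smooth and $\alpha$-strongly convex. On it, every scheme (2) becomes

$$x_{k+1}=\frac{1+(1-\eta\lambda)^2}{2}\,x_k . \tag{3}$$

Take $\alpha=\beta=\eta=x_1=1$. Then $x_k=2^{1-k}$, and (1) reads $4^{1-k}\le e^{-2k}$, which fails for every $k\ge1$. The failure is not caused by the indexing or by the choice $\kappa=1$.

**Proposition 3.** *Fix any $0<\alpha\le\beta$, any $\eta>0$ and any scheme (2). There is a $\beta$-smooth, $\alpha$-strongly convex quadratic for which, starting from $x_1=1$,*

$$\exp\Big(\frac{4k}{\kappa+1}\Big)\big(f(x_k)-f(x^*)\big)\longrightarrow\infty .$$

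*Proof.* Choose $\lambda=\alpha$ if $\eta\le2/(\alpha+\beta)$, and $\lambda=\beta$ otherwise. Then $|1-\eta\lambda|\ge\rho$. With $t=1-\rho=2/(\kappa+1)>0$, the multiplier $R$ in (3) satisfies

$$R\ge\frac{1+\rho^2}{2}=1-t+\frac{t^2}{2}>e^{-t}. \tag{4}$$

The expression in the statement equals $\frac{\lambda}{2R^2}(Re^t)^{2k}$, which tends to infinity. □

If $\alpha$ and $\beta$ are required to be the best constants for $f$, use the quadratic with Hessian $\operatorname{diag}(\alpha,\beta)$ and start on the appropriate axis.

The argument for (1) in [1] breaks in its last line, which discards the term

$$\frac{2\eta^2\alpha\beta}{\alpha+\beta}\Big(\langle x_k-x^*,\nabla f(x_k)\rangle-\frac\eta3\|\nabla f(x_k)\|^2\Big)$$

from an upper bound. This term is positive on the quadratics above.

Formula (3) with $\lambda=\beta$ and $x_1=1$ also refutes the other three theorems.

- [1, Theorem 2] claims convergence of Ralston's method with $\eta=2/\beta$. The multiplier is $1$, so the iterates never move.
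- [1, Theorem 3] claims convergence of Heun's method with $\eta=4/(\alpha+\beta)$. Here $\eta\beta\ge2$, so the multiplier is at least $1$.
- [1, Theorem 4] claims $f(x_k)-f(x^*)\le\frac{2}{3\beta(k-1)}\|x_1-x^*\|^2$ for Heun's method with $\eta=1/\beta$. For $\beta=3$ and $k=2$, this reads $\frac38\le\frac29$.

## 4 RK2 Ralston

### 4.1 Strongly Convex

**Theorem 1.** *Let $f$ be $\beta$-smooth and $\alpha$-strongly convex, and put*

$$\eta=\frac2{\alpha+\beta},\qquad m=\max\Big\{\rho^2,\frac{\rho}{\sqrt2}\Big\},\qquad q=\frac{1+m}{2}.$$

*For all $k\ge1$, Ralston's method satisfies $\|x_{k+1}-x^*\|\le q\|x_k-x^*\|$ and*

$$f(x_k)-f(x^*)\le\frac\beta2\,q^{2(k-1)}\|x_1-x^*\|^2\le\frac\beta2\exp\Big(-\frac{4(k-1)}{\kappa+3}\Big)\|x_1-x^*\|^2 . \tag{5}$$

*If $\kappa\ge3+2\sqrt2$, then $f=\frac\beta2\|\cdot\|^2$ gives equality in the first inequality of (5) for every $k$.*

*Proof.* Translate so that $x^*=0$. Write $x=x_k$, $y=y_k$, $u=T(x)$ and $z=\frac12(3T(y)-u)$. Substituting $\eta\nabla f=I-T$ in (2) gives

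$$y=\frac{x+2u}{3},\qquad T(y)=\frac{u+2z}{3},\qquad x_{k+1}=\frac{x+z}{2}.$$

Expanding the squares shows that, whenever $w=(p+2r)/3$,

$$\|p\|^2+2\|r\|^2=3\|w\|^2+\tfrac32\|w-p\|^2 . \tag{6}$$

Apply (6) to $(p,r)=(u,z)$ and to $(p,r)=(x,u)$. Since $T$ is $\rho$-Lipschitz and fixes $0$,

$$\|u\|^2+2\|z\|^2=3\|T(y)\|^2+\tfrac32\|T(y)-T(x)\|^2\le\rho^2\big(3\|y\|^2+\tfrac32\|y-x\|^2\big)=\rho^2\big(\|x\|^2+2\|u\|^2\big). \tag{7}$$

As $0\le\|u\|\le\rho\|x\|$, it follows that

$$\|z\|^2\le\tfrac12\rho^2\|x\|^2+\big(\rho^2-\tfrac12\big)\|u\|^2\le\max\big\{\tfrac12\rho^2,\rho^4\big\}\|x\|^2=m^2\|x\|^2 .$$

Hence $\|x_{k+1}\|\le\frac12(\|x\|+\|z\|)\le q\|x\|$. Iterating and applying Proposition 1 proves the first inequality of (5).

For the second, both $\rho^2$ and $\frac34\rho$ are at most $\kappa/(\kappa+4)$. After clearing denominators, these two claims read $8\kappa\ge4$ and $\kappa^2-5\kappa+12\ge0$, and both hold. Since $1/\sqrt2<3/4$, we get $m\le\kappa/(\kappa+4)$, so

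$$q\le\frac{\kappa+2}{\kappa+4}\le\exp\Big(-\frac2{\kappa+3}\Big).$$

The last step is $\frac{1-s}{1+s}\le e^{-2s}$ with $s=1/(\kappa+3)$.

Finally, $\kappa\ge3+2\sqrt2$ is equivalent to $\rho\ge1/\sqrt2$. In that case $q=(1+\rho^2)/2$, which is the multiplier (3) for $\lambda=\beta$. □

By (4), no other constant step size has a smaller worst-case factor when $\kappa\ge3+2\sqrt2$. For smaller $\kappa$, the factor $q$ exceeds the lower bound $(1+\rho^2)/2$ by $\frac12(\rho/\sqrt2-\rho^2)\le\frac1{16}$. Some excess is unavoidable near $\kappa=1$, because quadratics are not the worst case there.

**Proposition 4.** *Let $1<\kappa\le11/9$ and $\eta=2/(\alpha+\beta)$. There is a $\beta$-smooth, $\alpha$-strongly convex function on $\mathbb R$, minimized at $0$, on which Ralston's method produces $x_k=\theta^{k-1}$ with $\theta>(1+\rho^2)/2$.*

*Proof.* Here $0<\rho\le0.1$. Let $\varphi(s)=4s-2-\rho(1-3s^2)$ and $s_0=(1+\rho^2)/2\le0.505$. Then $\varphi(s_0)=\rho(2\rho-1+3s_0^2)<0$ and $\varphi(0.52)>0$. So $\varphi$ has a root $\theta\in(s_0,0.52)$.

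Let $S=\{0,1,\theta,\theta^2,\dots\}$, and define $f$ by $f(0)=0$ and

$$\eta f'(x)=x-\rho\operatorname{dist}(x,S).$$

The distance function is $1$-Lipschitz, so the difference quotients of $f'$ lie in $[(1-\rho)/\eta,(1+\rho)/\eta]=[\alpha,\beta]$. Also $f'(0)=0$.

At $x=\theta^j$ we have $T(x)=0$, so the intermediate point is $y=x/3$. It lies between $\theta^2x$ and $\theta x$, and is closer to the former. Therefore $T(y)=\rho(\frac13-\theta^2)x$, and the next iterate is

$$\frac x2+\frac34T(y)=\frac{2+\rho(1-3\theta^2)}{4}\,x=\theta x. \qquad\square$$

### 4.2 Convex

**Theorem 2.** *Let $f$ be convex and $\beta$-smooth with a minimizer $x^*$, and let $0<\eta\le1/\beta$. For $k\ge2$, Ralston's method satisfies*

$$f(x_k)-f(x^*)\le\frac{\|x_1-x^*\|^2}{2\eta(k-1)} . \tag{8}$$

We follow the telescoping argument that Beck and Teboulle [10] use for the proximal gradient method. The lemma below supplies the one-step inequality for two-stage schemes.

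**Lemma 1.** *Let $f$ and $\eta$ be as in Theorem 2. Every scheme (2) with $\frac12\le a\le1$ satisfies, for all $w\in\mathbb R^n$,*

$$2\eta\big(f(x_{k+1})-f(w)\big)\le\|x_k-w\|^2-\|x_{k+1}-w\|^2 .$$

*Proof.* (Lemma 1) Replacing $f$ by $\eta f$, we may assume that $\eta=1$ and $f$ is $1$-smooth. Put $g=\nabla f(x_k)$ and $d=x_k-x_{k+1}$. Then

$$\|d-g\|=b\|\nabla f(y_k)-g\|\le ab\|g\|=\tfrac12\|g\|,$$

so $\langle d,g\rangle\ge\frac12\|g\|^2$. Consequently

$$\|x_{k+1}-y_k\|^2=\|d-ag\|^2\le\|d\|^2-a(1-a)\|g\|^2\le\|d\|^2 .$$

Thus both $p=x_k$ and $p=y_k$ lie within distance $\|d\|$ of $x_{k+1}$. For each of them, Proposition 1 and convexity give

$$f(x_{k+1})-f(w)\le\langle\nabla f(p),x_{k+1}-w\rangle+\tfrac12\|d\|^2 .$$

Averaging with the nonnegative weights $1-b$ and $b$ yields

$$f(x_{k+1})-f(w)\le\langle d,x_{k+1}-w\rangle+\tfrac12\|d\|^2=\tfrac12\|x_k-w\|^2-\tfrac12\|x_{k+1}-w\|^2. \qquad\square$$

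*Proof.* (Theorem 2) Taking $w=x_k$ in Lemma 1 shows that $f(x_k)$ is nonincreasing. Taking $w=x^*$ and summing then gives

$$2\eta(k-1)\big(f(x_k)-f(x^*)\big)\le2\eta\sum_{j=2}^k\big(f(x_j)-f(x^*)\big)\le\|x_1-x^*\|^2. \qquad\square$$

## 5 RK2 Heun

In the form of Shu and Osher [7], Heun's method is

$$x_{k+1}=\tfrac12\big(x_k+T(T(x_k))\big). \tag{9}$$

### 5.1 Strongly Convex

**Theorem 3.** *Let $f$ be $\beta$-smooth and $\alpha$-strongly convex, and let $\eta=2/(\alpha+\beta)$. Heun's method satisfies*

$$f(x_k)-f(x^*)\le\frac\beta2\Big(\frac{1+\rho^2}{2}\Big)^{2(k-1)}\|x_1-x^*\|^2 ,$$

*and this bound is attained for every $\kappa\ge1$ and $k\ge1$.*

*Proof.* By (9) and Proposition 2, $\|x_{k+1}-x^*\|\le\frac12(1+\rho^2)\|x_k-x^*\|$. Iterate and apply Proposition 1. By (3), equality holds for $f=\frac\beta2\|\cdot\|^2$. □

### 5.2 Convex

**Theorem 4.** *Under the hypotheses of Theorem 2, Heun's method also satisfies (8).*

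*Proof.* Lemma 1 covers $a=1$, and the proof of Theorem 2 uses nothing else about the scheme. □

## 6 Conclusion

The rate (1) fails already on quadratics, but the corrected rate (5) follows from one norm identity and the contraction of a gradient step. For $\kappa\ge3+2\sqrt2$, the best worst-case contraction factor of Ralston's method with a constant step size is exactly $(1+\rho^2)/2$. For Heun's method this holds for every $\kappa$. The factor is larger than the factor $\rho$ of gradient descent, so the second gradient evaluation brings no worst-case gain. We have not determined the exact Ralston factor for $1<\kappa<3+2\sqrt2$, where our upper and lower bounds differ by at most $1/16$.

## References

[1] Singhal, Raghav. *Runge Kutta Optimizers*. Manuscript, December 4, 2018.

[2] Scieur, Damien, Vincent Roulet, Francis Bach, and Alexandre d'Aspremont. *Integration Methods and Accelerated Optimization Algorithms*. arXiv:1702.06751 (2017).

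[3] Sanz-Serna, J. M., and Konstantinos C. Zygalakis. *Contractivity of Runge-Kutta methods for convex gradient systems*. arXiv:1909.09971 (2019).

[4] Higueras, Inmaculada. *Monotonicity for Runge-Kutta methods: inner product norms*. Journal of Scientific Computing 24 (2005).

[5] Zhang, Jingzhao, Aryan Mokhtari, Suvrit Sra, and Ali Jadbabaie. *Direct Runge-Kutta Discretization Achieves Acceleration*. Advances in Neural Information Processing Systems 31 (2018).

[6] Eftekhari, Armin, Bart Vandereycken, Gilles Vilmart, and Konstantinos C. Zygalakis. *Explicit Stabilised Gradient Descent for Faster Strongly Convex Optimisation*. arXiv:1805.07199 (2018).

[7] Shu, Chi-Wang, and Stanley Osher. *Efficient implementation of essentially non-oscillatory shock-capturing schemes*. Journal of Computational Physics 77 (1988), 439–471.

[8] Drori, Yoel, and Marc Teboulle. *Performance of first-order methods for smooth convex minimization: a novel approach*. Mathematical Programming 145 (2014), 451–482.

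[9] Nesterov, Yurii. *Introductory Lectures on Convex Optimization: A Basic Course*. Kluwer, 2004.

[10] Beck, Amir, and Marc Teboulle. *A fast iterative shrinkage-thresholding algorithm for linear inverse problems*. SIAM Journal on Imaging Sciences 2 (2009), 183–202.
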